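# An Exact Regularization Method for the Proximal Point Algorithm: Strong Convergence with a Constant Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a regularization of the proximal point algorithm whose parameter stays constant. The usual anchor is replaced by countably many movable anchors, each of which acts only outside a fixed radius. For every maximal monotone operator with a zero in a Hilbert space, the iterates converge strongly to some zero, provided that the step sizes have infinite sum and the errors are summable. With a constant step size and no errors, the method iterates a single averaged mapping, and it converges linearly under a local error bound. A variant stores finitely many anchors, whose number may tend to infinity arbitrarily slowly. The same regularization makes FISTA strongly convergent while keeping its $O(n^{-2})$ rate. It also applies to stochastic forward–backward splitting and to nonexpansive mappings in uniformly convex Banach spaces. Conversely, in infinite dimensions, a fixed nonexpansive regularization step cannot always give strong convergence to a zero if it is affine, or if it is orthogonally equivariant and uses finitely many auxiliary variables.

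## 1. Introduction

Let $H$ be a real Hilbert space and let $T:H\to2^H$ be a maximal monotone operator whose zero set $S=T^{-1}(0)$ is nonempty. Write $J_c^T=(I+cT)^{-1}$ for $c>0$. The proximal point algorithm

$$x_{n+1}=J_{c_n}^T(x_n+e_n)\tag{1.1}$$

converges weakly to a point of $S$ if $\inf c_n>0$ and $\sum\|e_n\|<\infty$. Its exact version converges linearly under an error bound [1, 2]. Güler [3] showed that strong convergence can fail. The same failure has recently been established for Cesàro means of proximal iterates [4] and for FISTA [5].

The standard remedy is Tikhonov regularization. Building on [6], Xu [7] studied

$$x_{n+1}=J_{c_n}^T\big((1-t_n)x_n+t_nu+e_n\big),\tag{1.2}$$

where $u\in H$ is a fixed anchor and $t_n\in(0,1)$. After the refinements in [8, 9], strong convergence was known under the conditions

(C1) $t_n\to0$ and $\sum t_n=\infty$,

(C2) $\liminf c_n>0$ and $c_n/c_{n+1}\to1$,

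(C3) $\sum\|e_n\|<\infty$.

Condition (C1) destroys the linear rate. Indeed, if $T=I$, $u\ne0$, $c_n=c$ and $e_n=0$, then $t_nu=(1+c)x_{n+1}-(1-t_n)x_n$, so $\sum\|x_n\|=\infty$.

S. Wang [10] asked whether strong convergence is possible without $t_n\to0$, and considered

$$z_n=(I-t_nF)x_n+t_nu+e_n,\qquad x_{n+1}=J_{c_n}^Tz_n,\tag{1.3}$$

with $F$ Lipschitzian and strongly monotone. Under the hypotheses of [10], $z_n$ converges to the solution $x^*$ of the variational inequality for $F-u$ on $S$ if and only if $t_n(u-Fx_n)\to0$. When $t_n\not\to0$, this forces $Fx^*=u$. Thus nonvanishing parameters are covered only when $F^{-1}u$ is already a zero of $T$.

Other remedies are known. One can keep $t_n$ away from zero by letting $c_n\to\infty$ (see [11]), but the Tikhonov weight $t_n/c_n$ then still vanishes. Vanishing weights are also used for splitting and accelerated methods [12, 13]. The projection methods of Solodov and Svaiter [14] and of Bauschke and Combettes [15] need no vanishing parameter. They rely instead on half-spaces that are guaranteed to contain $S$, which unknown errors or sampling noise do not provide. Anchoring weights can also be computed from the iterates [16]. None of these methods is obtained by inserting one fixed nonexpansive step into (1.1). We therefore ask the following.

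*Question 1.* Is there a nonexpansive regularization step, independent of both $T$ and $n$, that makes the proximal point algorithm converge strongly to a zero?

*Question 2.* Can such a step preserve linear convergence, acceleration, and tolerance of errors and noise?

We answer both questions affirmatively. Fix $t\in(0,1)$, weights $\mu_j>0$ with $\sum_{j\ge1}\mu_j=1$, and radii $r_j>0$ with $r_j\to0$. Let

$$\operatorname{sh}_r(w)=\big(1-r/\|w\|\big)_+\,w,\qquad \operatorname{sh}_r(0)=0.$$

Starting, for instance, from $u_{j,0}=x_0$, we iterate

$$\begin{aligned}
d_{j,n}&=\operatorname{sh}_{r_j}(x_n-u_{j,n}),& u_{j,n+1}&=u_{j,n}+t\,d_{j,n},\\
z_n&=x_n-t\sum_{j}\mu_jd_{j,n}+e_n,\qquad& x_{n+1}&=J_{c_n}^Tz_n.
\end{aligned}\tag{1.4}$$

This has the form (1.3) in a product space, with $u=0$, $t_n\equiv t$, and a cocoercive $F$. The radii are indexed by the anchors and do not change with $n$. The mechanism is that each anchor travels a finite distance, while $x_n$ is asymptotically within $r_j$ of the $j$th anchor. Hence $\{x_n\}$ is a Cauchy sequence.

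Our results are as follows.

* Method (1.4) converges strongly to a zero under (C3) and $\sum c_n=\infty$ alone (Theorem 3.2). Without errors, and with $\inf c_n>0$, it converges linearly under a local error bound (Theorem 3.3).
* Strong convergence of the iterates persists when the resolvents are replaced by arbitrary mappings that do not increase the distance to a common point (Theorem 3.1). Without errors, this holds in every uniformly convex Banach space (Theorem 3.5).
* The regularized FISTA converges strongly and has an $O(n^{-2})$ rate for the objective values (Theorem 3.7).
* Under the usual step size and moment conditions, the regularized stochastic forward–backward method converges strongly almost surely, without cocoercivity or averaging (Theorem 3.8).
* In infinite dimensions, a step as in Question 1 cannot be affine. If it is orthogonally equivariant, it needs infinitely many auxiliary variables (Theorem 3.9).

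The limit of (1.4) is a zero of $T$ that is not specified in advance. Remark 3.10 explains why this is unavoidable for methods of this form.

Several ingredients come from earlier work. Fejér monotone sequences have finite length when the target set has interior [17, Proposition 5.10], and we use this idea one anchor at a time. The anchors are relaxed versions of the play operators of hysteresis theory, and their weighted sum resembles a Prandtl–Ishlinskii model [18]. Dry friction was used in [19] to obtain trajectories of finite length, whose limits are approximate solutions. Our negative result uses the Gaussian sequence of Bauschke and Tung [4].

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The numbers $t,\mu_j,r_j$ are fixed as above.

To treat finite storage at the same time, let $m_n\in\{0,1,2,\dots\}\cup\{\infty\}$ be nondecreasing with $m_n\to\infty$. Put $r_{j,n}=r_j$ for $j\le m_n$ and $r_{j,n}=0$ for $j>m_n$. The *regularization step* is

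$$d_{j,n}=\operatorname{sh}_{r_{j,n}}(x_n-u_{j,n}),\qquad u_{j,n+1}=u_{j,n}+t\,d_{j,n},\qquad z_n=x_n-t\sum_j\mu_jd_{j,n}+e_n.\tag{2.1}$$

The choice $m_n\equiv\infty$ gives the step in (1.4). If $m_n$ is finite and all anchors start at $x_0$, then those with $j>m_n$ coincide, so the state at step $n$ consists of $m_n+2$ vectors. No growth rate is imposed on $m_n$.

Let $\mathbf H$ be the Hilbert space of all $\mathbf x=(x,u_1,u_2,\dots)$ with

$$\|\mathbf x\|^2=\|x\|^2+\sum_j\mu_j\|u_j\|^2<\infty.$$

For $y\in H$ write $\bar y=(y,y,\dots)$, so that $\|\bar y\|^2=2\|y\|^2$. Given $\mathbf x\in\mathbf H$ and $n\ge0$, put $d_j=\operatorname{sh}_{r_{j,n}}(x-u_j)$ and define

$$\Psi_n(\mathbf x)=\frac12\sum_j\mu_j\|d_j\|^2,\qquad \Lambda_n(\mathbf x)=\sum_j\mu_jr_{j,n}\|d_j\|,$$

$$\mathbf F_n\mathbf x=\Big(\sum_j\mu_jd_j,\,-d_1,\,-d_2,\dots\Big),\qquad R_n=I-t\mathbf F_n.$$

With $\mathbf x_n=(x_n,(u_{j,n})_j)$ and $\mathbf z_n=(z_n,(u_{j,n+1})_j)$, step (2.1) reads $\mathbf z_n=R_n\mathbf x_n+(e_n,0,0,\dots)$.

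**Lemma 2.1.** *The function $\Psi_n$ is convex, $\Psi_{n+1}\le\Psi_n$, and $\nabla\Psi_n=\mathbf F_n$ is $2$-Lipschitzian. The mapping $R_n$ is averaged. Moreover,*

$$\|R_n\mathbf x-\mathbf q\|^2\le\|\mathbf x-\mathbf q\|^2-4t(1-t)\Psi_n(\mathbf x)\quad\text{if }\Psi_n(\mathbf q)=0,\tag{2.2}$$

$$\|R_n\mathbf x-\bar y\|^2\le\|\mathbf x-\bar y\|^2-4t(1-t)\Psi_n(\mathbf x)-2t\Lambda_n(\mathbf x)\quad\text{for all }y\in H.\tag{2.3}$$

*Proof.* The linear map $A\mathbf x=(x-u_j)_j$, with values in the $\mu$-weighted $\ell^2$ sum of copies of $H$, satisfies $\|A\|^2\le2$. Let $C_n$ be the product of the closed balls of radii $r_{j,n}$ centered at $0$. Then

$$\Psi_n(\mathbf x)=\tfrac12\operatorname{dist}(A\mathbf x,C_n)^2,\qquad \nabla\Psi_n=A^*(I-P_{C_n})A=\mathbf F_n.$$

Since $C_n\subset C_{n+1}$, we have $\Psi_{n+1}\le\Psi_n$. Since $I-P_{C_n}$ is firmly nonexpansive, $\mathbf F_n$ is $\frac12$-cocoercive. Thus $\mathbf F_n$ is $2$-Lipschitzian, $I-\mathbf F_n$ is nonexpansive, and $R_n=(1-t)I+t(I-\mathbf F_n)$ is averaged.

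We have $\|\mathbf F_n\mathbf x\|^2\le4\Psi_n(\mathbf x)$ and $\langle d_j,x-u_j\rangle=\|d_j\|^2+r_{j,n}\|d_j\|$. Hence, for $\mathbf q=(q,w_1,w_2,\dots)$,

$$\langle\mathbf F_n\mathbf x,\mathbf x-\mathbf q\rangle=2\Psi_n(\mathbf x)+\Lambda_n(\mathbf x)-\sum_j\mu_j\langle d_j,q-w_j\rangle.$$

The last sum is at most $\Lambda_n(\mathbf x)$ if $\Psi_n(\mathbf q)=0$, and it vanishes if $\mathbf q=\bar y$. Expanding $\|\mathbf x-\mathbf q-t\mathbf F_n\mathbf x\|^2$ gives (2.2) and (2.3). □

**Lemma 2.2.** *Let $x_n,u_{j,n}$ belong to a Banach space, and put $d_{j,n}=\operatorname{sh}_{r_{j,n}}(x_n-u_{j,n})$. Suppose that, for each $j$, the sequence $\{u_{j,n}\}_n$ converges strongly and $d_{j,n}\to0$. Then $\{x_n\}$ converges strongly. If, in addition, $\mathbf x_n=(x_n,(u_{j,n})_j)\in\mathbf H$ and $\Psi_n(\mathbf x_n)\to0$, then $\{\mathbf x_n\}$ converges strongly in $\mathbf H$.*

*Proof.* The vector $b_{j,n}=x_n-u_{j,n}-d_{j,n}$ has norm at most $r_j$. Therefore

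$$\limsup_{k,l\to\infty}\|x_k-x_l\|\le2r_j\quad\text{for every }j,$$

and $\{x_n\}$ is a Cauchy sequence. Each $\{b_{j,n}\}_n$ now converges. By dominated convergence, $(b_{j,n})_j$ converges in the weighted $\ell^2$ norm. If $\Psi_n(\mathbf x_n)\to0$, then $(d_{j,n})_j\to0$ in that norm, so $(u_{j,n})_j$ converges too. □

We use three known results.

**Lemma 2.3** (see [20, Theorem 2]). *Let $X$ be a uniformly convex Banach space and $\rho>0$. There is a strictly increasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$ such that, for $\|x\|,\|y\|\le\rho$ and $s\in[0,1]$,*

$$\|sx+(1-s)y\|^2\le s\|x\|^2+(1-s)\|y\|^2-s(1-s)\gamma(\|x-y\|).$$

**Lemma 2.4** (see [21, Lemma 2.3], whose proof is valid in Hilbert spaces). *Let $f$ be convex with an $\ell$-Lipschitzian gradient, and let $g$ be proper, convex and lower semicontinuous. If $y^+=\operatorname{prox}_{g/\ell}(y-\nabla f(y)/\ell)$, then for every $v$,*

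$$(f+g)(y^+)\le(f+g)(v)+\frac\ell2\big(\|y-v\|^2-\|y^+-v\|^2\big).$$

**Lemma 2.5** (see [22]). *If a nonexpansive self-mapping of a Hilbert space has a fixed point, then the Cesàro means of each orbit converge weakly to a fixed point.*

The sequence in the next lemma comes from [4]. We verify the properties that we need.

**Lemma 2.6.** *Let $\varepsilon>0$. Every infinite-dimensional Hilbert space contains a sequence $p_i\rightharpoonup0$, $i\ge0$, with $\frac12\le\|p_i\|\le1$, such that $a_0=0$ and $a_i=p_i-p_{i-1}$ satisfy*

$$\langle a_i,p_i\rangle=0,\qquad\langle a_i,p_l\rangle\ge0\quad(l\ge i),\tag{2.4}$$

$$\sum_{i\ge0}\big(\|a_{i+1}\|^2+4\|a_{i+1}-a_i\|\big)\le\varepsilon.\tag{2.5}$$

*Proof.* It suffices to work in $L^2(\mathbb R)$. Let $\omega(\tau)=(4/\pi)^{1/4}e^{-2(\cdot-\tau)^2}$. Then $\langle\omega(\tau),\omega(\tau')\rangle=e^{-(\tau-\tau')^2}$, the derivatives $\omega'$ and $\omega''$ are bounded in norm, and $\omega(\tau)\rightharpoonup0$ as $\tau\to\infty$.

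Fix $N\ge2$ and put $\sigma_i=1/(N+i)$. Starting from $\tau_0=0$ and $\rho_0=1$, define

$$\tau_i=\tau_{i-1}+\sigma_i,\qquad \rho_i=\rho_{i-1}e^{-\sigma_i^2},\qquad p_i=\rho_i\omega(\tau_i).$$

Then $\tau_i\to\infty$ and $1\ge\rho_i\ge e^{-1/N}\ge\frac12$. For $l\ge i\ge1$ and $\Delta=\tau_l-\tau_i$,

$$\langle a_i,p_l\rangle=\rho_{i-1}\rho_l\big(e^{-\sigma_i^2-\Delta^2}-e^{-(\sigma_i+\Delta)^2}\big),$$

which gives (2.4). By Taylor's formula, for $i\ge1$ both $a_i$ and $a_{i+1}$ equal $\rho_i\sigma_i\omega'(\tau_i)+O(\sigma_i^2)$, with absolute constants. The sum in (2.5) is therefore $O(1/N)$, and we take $N$ large. □

## 3. Main Results

We begin with a convergence principle that requires no continuity, demiclosedness or relation between successive mappings.

**Theorem 3.1.** *Let $Q_n:H\to H$ and $p\in H$ satisfy $\|Q_nz-p\|\le\|z-p\|$ for all $z$ and $n$. Assume* (C3). *For any $\mathbf x_0\in\mathbf H$, iterate* (2.1) *and $x_{n+1}=Q_nz_n$. Then $\{\mathbf x_n\}$ converges strongly in $\mathbf H$, and $\{x_n\}$ and $\{z_n\}$ have the same strong limit.*

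*If $m_n\equiv\infty$, $e_n\equiv0$ and $\mathbf x_0=\bar x_0$, then for all $n_0<n_1<\cdots$,*

$$\sum_i\phi\big(\|x_{n_{i+1}}-x_{n_i}\|\big)\le\frac3t\|x_0-p\|^2,\qquad\text{where }\ \phi(s)=\sum_j\mu_jr_j(s-2r_j)_+.\tag{3.1}$$

*Proof.* Put $G_n=4t(1-t)\Psi_n(\mathbf x_n)+2t\Lambda_n(\mathbf x_n)$.

*Step 1. The series $\sum G_n$ converges.* The vectors $\mathbf x_{n+1}$ and $\mathbf z_n$ differ only in their first coordinate. By (2.3),

$$\|\mathbf x_{n+1}-\bar p\|\le\|\mathbf z_n-\bar p\|\le\|\mathbf x_n-\bar p\|+\|e_n\|.$$

Hence $\{\mathbf x_n\}$ is bounded. Applying (2.3) again, we find for each $y\in H$ a constant $M_y$ such that

$$\|\mathbf z_n-\bar y\|^2\le\|\mathbf x_n-\bar y\|^2-G_n+M_y\|e_n\|.\tag{3.2}$$

Taking $y=p$ and summing gives $\sum G_n<\infty$.

*Step 2. Summability of $G_n$ implies convergence.* Fix $j$. For large $n$ we have $r_{j,n}=r_j$, so $G_n\ge2t\mu_jr_j\|d_{j,n}\|$. Thus $\sum_n\|d_{j,n}\|<\infty$, and $\{u_{j,n}\}_n$ converges by (2.1). Also $\Psi_n(\mathbf x_n)\to0$. Lemma 2.2 shows that $\{\mathbf x_n\}$ converges. Finally,

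$$\|z_n-x_n\|\le t\sqrt{2\Psi_n(\mathbf x_n)}+\|e_n\|\to0.$$

*Step 3. Proof of (3.1).* For $k<l$ and every $j$,

$$\|x_l-x_k\|\le2r_j+\|d_{j,k}\|+\|d_{j,l}\|+t\sum_{k\le n<l}\|d_{j,n}\|.$$

Consequently,

$$\sum_i\big(\|x_{n_{i+1}}-x_{n_i}\|-2r_j\big)_+\le3\sum_n\|d_{j,n}\|.$$

Multiply by $\mu_jr_j$ and sum over $j$. The result follows because Step 1, with $e_n\equiv0$, gives $2t\sum_n\Lambda_n(\mathbf x_n)\le2\|x_0-p\|^2$. □

The next theorem, with $m_n\equiv\infty$, answers Question 1.

**Theorem 3.2.** *Let $T$ be maximal monotone with $S\ne\emptyset$. Assume that $c_n>0$, $\sum c_n=\infty$ and* (C3) *holds. For any $\mathbf x_0\in\mathbf H$, iterate* (2.1) *and $x_{n+1}=J_{c_n}^Tz_n$. Then $\{x_n\}$ and $\{z_n\}$ converge strongly to a point $x^*\in S$.*

*Proof.* Theorem 3.1, with $p\in S$, provides the common limit $x^*$. Put

$$v_n=(z_n-x_{n+1})/c_n\in Tx_{n+1}.$$

For $w\in Ty$, monotonicity gives

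$$\|z_n-y\|^2-\|x_{n+1}-y\|^2\ge2c_n\langle v_n,x_{n+1}-y\rangle\ge2c_n\langle w,x_{n+1}-y\rangle.$$

Together with (3.2), this yields

$$2c_n\langle w,x_{n+1}-y\rangle\le\|\mathbf x_n-\bar y\|^2-\|\mathbf x_{n+1}-\bar y\|^2+M_y\|e_n\|.$$

The partial sums of the left side are thus bounded above. Since $x_n\to x^*$ and $\sum c_n=\infty$, we get $\langle w,x^*-y\rangle\le0$. This holds on the whole graph of $T$, so $0\in Tx^*$ by maximality. □

**Theorem 3.3.** *In Theorem 3.2, let $e_n\equiv0$ and $v_n=(z_n-x_{n+1})/c_n$.*

(i) *If $m_n\equiv\infty$ and $c_n\equiv c$, then $\{\mathbf x_n\}$ is an orbit of a single averaged mapping, and $\|v_n\|=o(n^{-1/2})$.*

(ii) *Suppose that $c_n\ge c>0$ and that, for some $\kappa,\eta>0$,*

$$\operatorname{dist}(x,S)\le\kappa\|v\|\quad\text{whenever }v\in Tx,\ \|v\|\le\eta,\ \|x-x^*\|\le\eta.\tag{3.3}$$

*Then*

$$\|x_n-x^*\|=O\big((1-1/\Theta)^{n/2}\big),\qquad\Theta=\frac3{t(1-t)}+2\Big(1+\frac\kappa c\Big)^2.$$

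*Proof.* Put $\delta_n=\sqrt{2\Psi_n(\mathbf x_n)}$ and $\rho_n=\|z_n-x_{n+1}\|$. Then $\|z_n-x_n\|\le t\delta_n$.

(i) The iteration mapping $(J_c^T\times I)R_0$ is a composition of averaged mappings and has a fixed point. Hence $\|\mathbf x_{n+1}-\mathbf x_n\|$ is nonincreasing and square summable, so it is $o(n^{-1/2})$. Moreover,

$$c\|v_n\|\le\|x_{n+1}-x_n\|+t\delta_n\le\sqrt2\,\|\mathbf x_{n+1}-\mathbf x_n\|.$$

(ii) Let $\mathbf S_n$ consist of the zeros of $\Psi_n$ whose first coordinate lies in $S$. These sets are nonempty and increase with $n$. By (2.2) and firm nonexpansiveness of the resolvent, every $\mathbf q\in\mathbf S_n$ satisfies

$$\|\mathbf x_{n+1}-\mathbf q\|^2\le\|\mathbf x_n-\mathbf q\|^2-2t(1-t)\delta_n^2-\rho_n^2.\tag{3.4}$$

Write $\Delta_n=\operatorname{dist}(\mathbf x_n,\mathbf S_n)$ and $q=P_Sx_n$. The point $(q,(q-x_n+u_{j,n}+d_{j,n})_j)$ belongs to $\mathbf S_n$, so

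$$\Delta_n\le\sqrt2\operatorname{dist}(x_n,S)+\delta_n.$$

Since $x_n\to x^*$ and $v_n\to0$, condition (3.3) applies to $(x_{n+1},v_n)$ for large $n$. It gives $\operatorname{dist}(x_n,S)\le t\delta_n+(1+\kappa/c)\rho_n$. By the Cauchy–Schwarz inequality,

$$\Delta_n^2\le\Big((1+\sqrt2)\delta_n+\sqrt2\big(1+\tfrac\kappa c\big)\rho_n\Big)^2\le\Theta\big(2t(1-t)\delta_n^2+\rho_n^2\big).$$

Now (3.4) and $\mathbf S_n\subset\mathbf S_{n+1}$ imply $\Delta_{n+1}^2\le(1-1/\Theta)\Delta_n^2$ for large $n$. They also imply $\|\mathbf x_l-\mathbf x_n\|\le2\Delta_n$ for $l\ge n$. Hence $\|x_n-x^*\|\le2\Delta_n$. □

*Remark 3.4.* The method does not use $\kappa$ or $\eta$. Also, the condition $\sum c_n=\infty$ cannot be weakened. Take $H=\mathbb R$, $T=\partial|\cdot|$, $e_n\equiv0$ and $\mathbf x_0=\bar x_0$. The quantity $x_n+\sum_j\mu_ju_{j,n}$ changes by at most $c_n$ at step $n$. The limit $x^*$ from Theorem 3.1 therefore satisfies $2|x^*-x_0|\le\sum c_n+\sup_jr_j$. If $\sum c_n<\infty$ and $|x_0|$ is large, then $x^*\ne0$.

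Step (2.1) involves only norms and, when $e_n=0$, convex combinations. It therefore makes sense in a Banach space, and no smoothness of the norm is needed.

**Theorem 3.5.** *Let $C$ be a closed convex subset of a uniformly convex Banach space. Let $Q_n:C\to C$ and $p\in C$ satisfy $\|Q_nz-p\|\le\|z-p\|$ for all $z\in C$ and all $n$. Starting from $u_{j,0}=x_0\in C$, iterate* (2.1) *with $e_n\equiv0$ and $x_{n+1}=Q_nz_n$. Then $\{x_n\}$ and $\{z_n\}$ converge strongly to the same point.*

*Proof.* Write $td_{j,n}=s_{j,n}(x_n-u_{j,n})$, where $s_{j,n}\in[0,t]$ and $s_{j,n}=0$ if $\|x_n-u_{j,n}\|\le r_{j,n}$. Then

$$u_{j,n+1}=s_{j,n}x_n+(1-s_{j,n})u_{j,n},\qquad z_n=\sum_j\mu_j\big((1-s_{j,n})x_n+s_{j,n}u_{j,n}\big).$$

By induction, all these points lie in $C$ and within distance $\rho=1+\|x_0-p\|$ of $p$. Put

$$V_n=\|x_n-p\|^2+\sum_j\mu_j\|u_{j,n}-p\|^2.$$

Apply convexity to $\|z_n-p\|^2$ and Lemma 2.3 to each $\|u_{j,n+1}-p\|^2$. This gives

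$$V_{n+1}\le V_n-(1-t)\sum_j\mu_js_{j,n}\gamma(r_{j,n}).$$

Hence $\sum_ns_{j,n}<\infty$ for each $j$. Since $t\|d_{j,n}\|\le2\rho s_{j,n}$, we have $\sum_n\|d_{j,n}\|<\infty$, and Lemma 2.2 shows that $\{x_n\}$ converges. Finally, $z_n-x_n\to0$ by dominated convergence. □

**Corollary 3.6.** *In Theorem 3.5, let the $Q_n$ be taken in any order from a countable family of nonexpansive mappings with a common fixed point, each mapping being used infinitely often. Then $\{x_n\}$ converges strongly to a common fixed point.*

*Proof.* Pass to the limit in $x_{n+1}=Qz_n$ along the indices at which a given mapping $Q$ is used. □

Without regularization, this conclusion fails even for three orthogonal projections in a Hilbert space [23].

We turn to acceleration. Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitzian gradient, $L>0$, and let $g$ be proper, convex and lower semicontinuous. Regard both as functions on $\mathbf H$ through the first coordinate. We apply FISTA [21] with smooth part $f+\frac L2\Psi_n$. Starting from $\theta_0=0$ and $\mathbf w_0=\mathbf x_0=\bar x_0$, set

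$$\begin{aligned}
\theta_{n+1}&=\tfrac12\big(1+\sqrt{1+4\theta_n^2}\big),\qquad \mathbf y_n=\mathbf x_n+(\mathbf w_n-\mathbf x_n)/\theta_{n+1},\\
\mathbf x_{n+1}&=\operatorname{prox}_{g/(2L)}\Big(\mathbf y_n-\tfrac1{2L}\nabla f(\mathbf y_n)-\tfrac14\mathbf F_n\mathbf y_n\Big),\\
\mathbf w_{n+1}&=\mathbf x_n+\theta_{n+1}(\mathbf x_{n+1}-\mathbf x_n).
\end{aligned}\tag{3.5}$$

Each step uses one gradient of $f$ and one proximal evaluation of $g$, both in $H$.

**Theorem 3.7.** *Suppose that $\varphi=f+g$ has a minimizer $p$. Then the first coordinates $x_n$ in* (3.5) *converge strongly to a minimizer of $\varphi$, and*

$$\varphi(x_n)-\min\varphi\le\frac{8L\|x_0-p\|^2}{(n+1)^2},\qquad n\ge1.\tag{3.6}$$

*Proof. Step 1. The energy inequality.* Put $\Phi_n=\varphi-\min\varphi+\frac L2\Psi_n\ge0$ and

$$E_n(\mathbf q)=\theta_n^2\Phi_n(\mathbf x_n)+L\|\mathbf w_n-\mathbf q\|^2,$$

with the first term omitted for $n=0$. Suppose that $\Phi_n(\mathbf q)=0$. Apply Lemma 2.4 with $\ell=2L$ and comparison point $\mathbf x_n+(\mathbf q-\mathbf x_n)/\theta_{n+1}$, and multiply by $\theta_{n+1}^2$. Convexity, the identity $\theta_{n+1}^2-\theta_{n+1}=\theta_n^2$, and $\Phi_{n+1}\le\Phi_n$ give

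$$E_{n+1}(\mathbf q)\le E_n(\mathbf q).\tag{3.7}$$

We have $E_0(\bar p)=2L\|x_0-p\|^2$ and $\theta_n\ge(n+1)/2$ for $n\ge1$. Taking $\mathbf q=\bar p$ proves (3.6) and shows that $\Psi_n(\mathbf x_n)\to0$.

*Step 2. Strong convergence.* Fix $j$, and let $n$ satisfy $m_n\ge j$. Obtain $\mathbf q$ from $\bar p$ by adding a vector $h$ with $\|h\|\le r_j$ to the $j$th anchor. Then $\Phi_n(\mathbf q)=0$. Writing $w_{j,n}$ for the $j$th anchor of $\mathbf w_n$, inequality (3.7) becomes

$$2L\mu_j\langle w_{j,n}-w_{j,n+1},h\rangle\le E_n(\bar p)-E_{n+1}(\bar p).$$

Taking the supremum over $h$ and summing shows that $\{w_{j,n}\}_n$ has finite length. By (3.5),

$$\theta_n^2u_{j,n}=\sum_{k=1}^n\theta_kw_{j,k},\qquad\theta_n^2=\sum_{k=1}^n\theta_k\to\infty.$$

So $\{u_{j,n}\}_n$ converges. By Lemma 2.2, $\{x_n\}$ converges strongly. Its limit minimizes $\varphi$ by (3.6) and lower semicontinuity. □

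For merely monotone operators, the classical result for forward–backward steps is weak convergence of averages [24]. After regularization the iterates themselves converge strongly, even with noise.

**Theorem 3.8.** *Let $H$ be separable. Let $T$ and $B$ be maximal monotone, with $B$ defined everywhere and $(T+B)^{-1}(0)\ne\emptyset$; here $T$ itself need not have a zero. Let $\mathbf x_0$, $m_n$ and $c_n>0$ be deterministic, with $\sum c_n=\infty$ and $\sum c_n^2<\infty$. Iterate* (2.1) *with $e_n\equiv0$ and*

$$x_{n+1}=J_{c_n}^T(z_n-c_n\xi_n).$$

*Assume that, for some filtration $\{\mathcal F_n\}$ and constant $\sigma$, each $\xi_n$ is $\mathcal F_{n+1}$-measurable and, almost surely,*

$$b_n:=\mathbb E[\xi_n\mid\mathcal F_n]\in Bz_n,\qquad\mathbb E[\|\xi_n\|^2\mid\mathcal F_n]\le\sigma^2(1+\|z_n\|^2).$$

*Then, almost surely, $\{x_n\}$ converges strongly to a zero of $T+B$.*

*Proof.* Let $a\in Ty$ and $b\in By$. Since $y=J_{c_n}^T(y+c_na)$, we have $\|x_{n+1}-y\|\le\|z_n-y-c_n(\xi_n+a)\|$. With $G_n$ as in Theorem 3.1, inequality (2.3) and monotonicity of $B$ give

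$$\begin{aligned}\|\mathbf x_{n+1}-\bar y\|^2\le{}&\|\mathbf x_n-\bar y\|^2-G_n-2c_n\langle a+b,z_n-y\rangle\\&-2c_n\langle\xi_n-b_n,z_n-y\rangle+c_n^2\|\xi_n+a\|^2.\end{aligned}\tag{3.8}$$

*Step 1. Convergence.* Choose $y,a,b$ with $a+b=0$, and put $V_n=\mathbb E\|\mathbf x_n-\bar y\|^2$. The vector $z_n$ is $\mathcal F_n$-measurable and $\|z_n-y\|\le\|\mathbf x_n-\bar y\|$. Inductively $V_n<\infty$, and for some constant $M$,

$$V_{n+1}\le V_n-\mathbb EG_n+Mc_n^2(1+V_n).$$

Thus $\{V_n\}$ is bounded, and both $\sum G_n$ and $\sum c_n^2\|\xi_n\|^2$ have finite expectation. Step 2 of Theorem 3.1 applies on almost every sample path. So $x_n$ and $z_n$ almost surely have a common strong limit $x^*$.

*Step 2. Identification of the limit.* Fix arbitrary $y$, $a\in Ty$ and $b\in By$. The partial sums of $\sum c_n\langle\xi_n-b_n,z_n-y\rangle$ form a martingale. If we stop it just before the first term with $\|z_n\|>k$, it is bounded in $L^2$. Since $\{z_n\}$ is almost surely bounded, the series converges almost surely.

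By (3.8), the partial sums of $\sum c_n\langle a+b,z_n-y\rangle$ are almost surely bounded above. Hence $\langle a+b,x^*-y\rangle\le0$ almost surely. Apply this to a countable dense subset of the graph of $T+B$. This operator is maximal monotone because $B$ is defined everywhere [17, Corollary 25.5]. Therefore $0\in(T+B)x^*$ almost surely. □

Our regularization is nonlinear and uses infinitely many anchors. The next theorem shows that neither feature can be removed. Let $E$ be a real Hilbert space of auxiliary variables, and let $\Pi:H\times E\to H$ be the first projection.

**Theorem 3.9.** *Let $H$ be infinite dimensional and $c>0$. Let $R:H\times E\to H\times E$ be nonexpansive, and suppose that $K=\operatorname{Fix}R$ satisfies $\Pi(K)=H$. Let $\mathbf x_0$ be an interior point of $K$ relative to its closed affine hull. Then there is a convex function $f:H\to\mathbb R$, with a Lipschitzian gradient and a minimizer, such that the first coordinates of*

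$$\mathbf x_{n+1}=(J_c^{\nabla f}\times I)R\mathbf x_n\tag{3.9}$$

*do not converge strongly. Such a point $\mathbf x_0$ exists in each of the following cases:*

(a) *$R$ is affine;*

(b) *$E=H^m\times\mathbb R^k$ with $m,k$ finite, and $R$ commutes with every orthogonal transformation of $H$, acting simultaneously on all $H$-coordinates.*

*Proof. Step 1. Normalization.* Let $V$ be the closed subspace parallel to the closed affine hull of $K$. Let $W$ be the orthogonal complement of $V\cap\ker\Pi$ in $V$. Since $\Pi(V)=H$, the map $\Pi:W\to H$ is an isomorphism. Choose $\beta>0$ with $\|\Pi\mathbf w\|\ge\beta\|\mathbf w\|$ on $W$, and choose $\varepsilon>0$ with

$$\eta:=\varepsilon+\sqrt{5\varepsilon}<\beta/4.$$

Take $\mathbf p_i,\mathbf a_i\in W$ from Lemma 2.6. There are $h_i\in H$ such that $\langle\mathbf a_i,\mathbf v\rangle=\langle h_i,\Pi\mathbf v\rangle$ for all $\mathbf v\in V$.

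The assertion is invariant under translations and dilations. We may thus assume that $\mathbf x_0=\mathbf p_0$ and that $K$ contains the relative ball of radius $2$ about $\mathbf x_0$. Then $K\subset V$, and $K$ contains the closed unit ball of $V$.

*Step 2. The function.* For numbers $\lambda_l>0$ with $\sum\lambda_l\|h_l\|^2<\infty$, to be chosen below, put

$$f_i(x)=\frac12\sum_{l=1}^i\lambda_l\min\{\langle h_l,x\rangle,0\}^2,\qquad M_i=(J_c^{\nabla f_i}\times I)R\qquad(1\le i\le\infty).$$

The function $f=f_\infty$ is convex, has a Lipschitzian gradient, and is minimized at $0$. Each $M_i$ is nonexpansive and fixes $0$.

Firm nonexpansiveness of the resolvent gives $\|M_i\mathbf v\|^2\le\|\mathbf v\|^2-\|M_i\mathbf v-R\mathbf v\|^2$. Hence every fixed point of $M_i$ is fixed by $R$. For finite $i$, it follows from (2.4) that

$$\operatorname{Fix}M_i=\{\mathbf v\in K:\langle\mathbf a_l,\mathbf v\rangle\ge0\text{ for }l\le i\}\ni\mathbf p_i.\tag{3.10}$$

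If $y=J_c^{\nabla f}z$, then $y=J_c^{\nabla f_i}(z-c\nabla(f-f_i)(y))$ and $\|y\|\le\|z\|$. Therefore

$$\|M_\infty\mathbf v-M_i\mathbf v\|\le c\sum_{l>i}\lambda_l\|h_l\|^2\qquad(\|\mathbf v\|\le1).\tag{3.11}$$

Set $\mathbf y_0=\mathbf p_0$ and $N_0=0$. At stage $i\ge1$, choose $\lambda_i>0$ with

$$(1+cN_{i-1})\lambda_i\|h_i\|^2\le\varepsilon2^{-i}.$$

By Lemma 2.5 and (3.10), there is $N_i>N_{i-1}$ such that $\mathbf y_i=M_i^{N_i-N_{i-1}}\mathbf y_{i-1}$ satisfies $\langle\mathbf a_i,\mathbf y_i\rangle\ge-\varepsilon2^{-i}$. All these orbits stay in the unit ball.

*Step 3. Failure of strong convergence.* Using (3.10), $\langle\mathbf a_i,\mathbf p_i\rangle=0$ and $\|\mathbf y_i-\mathbf p_i\|\le2$, we obtain

$$\begin{aligned}\|\mathbf y_{i+1}-\mathbf p_{i+1}\|^2&\le\|\mathbf y_i-\mathbf p_i-\mathbf a_{i+1}\|^2\\&\le\|\mathbf y_i-\mathbf p_i\|^2+\|\mathbf a_{i+1}\|^2+4\|\mathbf a_{i+1}-\mathbf a_i\|+\varepsilon2^{1-i}.\end{aligned}$$

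By (2.5), $\|\mathbf y_i-\mathbf p_i\|^2\le5\varepsilon$ for all $i$. Nonexpansiveness and (3.11) also give

$$\|\mathbf x_{N_i}-\mathbf y_i\|\le c\sum_{l\ge1}N_{l-1}\lambda_l\|h_l\|^2\le\varepsilon.$$

Thus $\|\Pi\mathbf x_{N_i}-\Pi\mathbf p_i\|\le\eta$. Suppose that $\Pi\mathbf x_n\to x^*$. Since $\Pi\mathbf p_i\rightharpoonup0$, we get $\|x^*\|\le\eta$. Since $\|\Pi\mathbf p_i\|\ge\beta/2$, we also get $\|x^*\|\ge\beta/2-\eta>\eta$, a contradiction.

*Step 4. The two cases.* In case (a), $K$ is a closed affine subspace, so any of its points will do.

In case (b), $K$ is convex and invariant under the orthogonal group of $H$. Let $(v_0,\dots,v_m,s)\in K$, let $e$ be a unit vector, and put $\alpha=(\langle v_i,e\rangle)_{i=0}^m$. Averaging this point with its image under $2\langle\cdot,e\rangle e-I$ gives $(\alpha\otimes e,s)\in K$, where $\alpha\otimes e=(\alpha_ie)_i$. By invariance and convexity, $(\alpha\otimes h,s)\in K$ whenever $\|h\|\le1$.

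Let $U\subset\mathbb R^{m+1}$ be the span of all vectors $\alpha$ obtained in this way. Choose a basis $\alpha^1,\dots,\alpha^d$ among them, with associated scalar parts $s^1,\dots,s^d$. Put $\Sigma=\{s:(0,s)\in K\}$. Then $K$ lies in the closed affine subspace $(U\otimes H)\times\operatorname{aff}\Sigma$, and it contains all the points

$$\frac1{d+1}\Big((0,s)+\sum_{i=1}^d(\alpha^i\otimes g_i,s^i)\Big),\qquad s\in\Sigma,\quad\|g_i\|\le1.$$

The nonempty finite-dimensional convex set $\Sigma$ has nonempty relative interior. These points therefore fill a nonempty relatively open subset of that affine subspace. □

*Remark 3.10.* The assumption $\Pi(K)=H$ loses nothing. Suppose that, for every $T$ with a zero, the orbits of $(J_c^T\times I)R$ converge strongly to points whose first coordinates are zeros of $T$. For $Tx=x-p$, such a limit $\mathbf v$ is a fixed point with $\Pi\mathbf v=p$. Since $J_c^Tz=p$ only for $z=p$, it follows that $R\mathbf v=\mathbf v$. Hence $\Pi(K)=H$.

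The same $\mathbf v$ is then fixed for every operator having $p$ as a zero. So a method of this form cannot select one prescribed zero from all initial states. In particular, it cannot always select the solution of the variational inequality considered in [10].

The final example makes (3.1) explicit and shows that it is nearly sharp for method (1.4).

*Example 3.11.* Take $r_j=2^{-j}$ and $\mu_j=1/(j(j+1))$. For $0<\varepsilon\le1$, choose $j$ with $\varepsilon/8<r_j\le\varepsilon/4$. Then $\phi(\varepsilon)\ge\varepsilon^2/(16\log_2^2(16/\varepsilon))$. Run (1.4) without errors from $u_{j,0}=x_0$. By (3.1), along any subsequence the number of jumps of size at least $\varepsilon$ is at most

$$\frac{48\operatorname{dist}(x_0,S)^2}{t\,\varepsilon^2}\log_2^2\frac{16}\varepsilon,$$

whatever the dimension, the operator and the step sizes.

No choice of radii and weights can lower the exponent $2$. Let $H=\mathbb R^k$, $c_n\equiv1$, $x_0=k^{-1/2}(1,\dots,1)$ and $T=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. If $\lambda_1,\dots,\lambda_i$ are positive and the others vanish, then the last $k-i$ coordinates never change. By Theorem 3.2, the iterates converge to the vector $y_i$ obtained from $x_0$ by setting its first $i$ coordinates to zero.

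Starting with $n_0=0$, choose successively $n_i>n_{i-1}$ with $\|x_{n_i}-y_i\|<\frac14k^{-1/2}$. After each choice, take $\lambda_{i+1}>0$ so small that the inequalities already obtained persist. This is possible because finitely many iterates depend continuously on the $\lambda_i$. The final run has $\operatorname{dist}(x_0,S)=1$ and makes $k=1/(4\varepsilon^2)$ jumps of size at least $\varepsilon=\frac12k^{-1/2}$.
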